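# Sparse regularization without ellipticity: a discrepancy principle of near-optimal arithmetic cost for compressible operators and approximation rates below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear inverse problems with a weighted $\ell^p$ penalty, $1\le p\le2$, whose weights guarantee the $n$-term approximation rate $s$. The matrix of the operator is assumed to be sparse or to decay at a sufficient polynomial rate along rows and columns. No lower bound on the operator is required. Given $M$ data coefficients and the noise level $\delta$, a deterministic algorithm computes a vector which satisfies the discrepancy principle and whose penalty is at most $1+\sigma$ times that of the true solution, for any fixed $\sigma>0$. Its error is order optimal on the balls of the penalty.

For $0<s<1$ the algorithm needs $O((M+N)\log(M+N))$ operations, where $N=(R/\delta)^{1/s}$ and $R$ is the unknown weighted norm of the solution. Operations are counted in exact arithmetic, with unit cost for a matrix entry and for a scalar thresholding step. In the worst case, order $N$ coefficients are needed merely to write down such a vector, so the bound is optimal up to the logarithm. For $s>1$ it holds with $N=R/\delta$, and no optimality is claimed.

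AMS classification scheme numbers: 65J20, 65Y20, 65T60, 90C25.

Keywords: sparsity constraints, discrepancy principle, adaptive wavelet methods, optimal complexity, asynchronous primal-dual iteration.

## 1. Introduction

Let $A$ be a bounded operator between $\ell^2$ spaces, and suppose that an unknown $x^\dagger$ is observed through data $y^\delta$ with $\|Ax^\dagger-y^\delta\|\le\delta$. Sparse regularization [2] approximates $x^\dagger$ by minimizing

$$
\tfrac12\|Ax-y^\delta\|^2+\alpha\phi(x),\qquad \phi(x)=\|x\|_w^p=\sum_i(w_i|x_i|)^p .
$$

Bredies and Zhariy [1] showed how to choose $\alpha$ and when to stop if only the iterates of a minimization algorithm are available. They found that very many iterations are needed at small noise levels. They also observed that the reconstructions have few nonzero coefficients, and suggested that this could reduce the cost. We ask how far this reduction can go: *can a regularized solution be computed with about as many operations as it has coefficients?*

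For fixed $\tau>1$ and $\sigma>0$, the task is to find $x$ with

$$
\|Ax-y^\delta\|\le\tau\delta,\qquad \phi(x)\le(1+\sigma)\phi(x^\dagger). \tag{1}
$$

These inequalities imply order optimal error bounds. Suppose that $\|x^\dagger\|_w=R$ guarantees an $n$-term approximation error $O(Rn^{-s})$. The natural size of the answer is then $N=(R/\delta)^{1/s}$. Our main result, Theorem 4.3, states that for $0<s<1$ and sparse or sufficiently compressible matrices, (1) can be achieved from $M$ data coefficients in $O((M+N)\log(M+N))$ operations. The cost model is given in Section 2. The operator may have a kernel or be arbitrarily ill-conditioned, and $R$ need not be known.

Let us place this among earlier results. The adaptive wavelet methods of Cohen, Dahmen and DeVore [3, 4] have optimal complexity for compressible matrices which are *boundedly invertible*. For an ill-posed problem, this amounts to a norm equivalence between $\|Ax\|$ and a negative Sobolev norm. Adaptive operator evaluations were brought into regularization in [5, 6]. Linear convergence with controlled supports was obtained in [7] under a restricted isometry condition after preconditioning. Adaptive discretizations of FISTA are analysed in [8], and [12] develops a multilevel wavelet scheme for deblurring. For general operators, primal-dual methods are stopped after order $1/\delta$ iterations [9, 10]; see [11] for stopping by duality gaps. Even on vectors of the ideal length $N$, so many iterations cost $N/\delta$ operations.

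Three further lines of work are close to ours.

- For $p=1$, greedy and conditional gradient methods [14, 15] need $O(\delta^{-2})$ steps. This matches $N$ at $s=1/2$, but not for $s>1/2$.
- The randomized coordinate methods of Carmon, Jin, Sidford and Tian [16] solve $\ell^1$–$\ell^2$ games with a sparse $n\times n$ matrix to accuracy $\varepsilon$ in time $n+\sqrt n/\varepsilon$, up to logarithms. Here $n$ is the dimension of a discretization fixed beforehand, which may be much larger than $N$.
- Paing and Jacot [13] use randomized multilevel gradients to minimize a convex function at the cost of one accurate gradient, provided that accuracy $\varepsilon$ costs $\varepsilon^{-\gamma}$ with $\gamma>2$.

To our knowledge, no bound of order $N$ up to logarithms was known in the range $1/2<s<1$ without some form of invertibility.

The paper is organized as follows. Section 2 states the assumptions and reduces compressible matrices to sparse ones. Sections 3 and 4 develop the two parts of the method.

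### Local Clocks

The iteration of Section 3 has no global step. Each coefficient runs on its own clock, which is fast only while the coefficient is large, and most coefficients never start. An energy inequality bounds both the Tikhonov functional and the number of updates.

Several ingredients have precedents. The predictor-corrector step is of mirror-prox type [17], and separate proximal centres for separate summands occur in sliding methods [18]. Individual clocks are used in asynchronous variational integrators [19], and activation by thresholds in local graph algorithms [20]. The step restriction is the one familiar from self-concordant barriers [21]. What we add is a solution-dependent choice of clocks for which the energy inequality also pays for the work.

### Parameter Adaptation

As in [1], the parameter $\alpha$ runs through a geometric sequence. Section 4 shows that boundedly many values suffice for each trial value of $R$, if the last two results are interpolated.

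Section 5 treats error bounds and optimality, and Section 6 treats operators in wavelet coordinates.

## 2. Basic Assumptions

All spaces are real, all index sets are countable, and $\|\cdot\|$ is the $\ell^2$ norm.

**Assumption 2.1.** *Let $1\le p\le 2$ and $a\ge0$, and let*

$$
s=a+\frac1p-\frac12
$$

*be positive and different from $1$.*

1. *The weights satisfy $w_i\ge1$. If $a>0$, then $\#\{i:w_i\le W\}\le C_wW^{1/a}$ for all $W\ge1$. If $a=0$, we put $C_w=0$.*
2. *The data $y^\delta$ are given as a list of $M$ nonzero coefficients, and $\delta>0$ is known.*
3. *The vector $x^\dagger$ satisfies $\|Ax^\dagger-y^\delta\|\le\delta$ and $R:=\|x^\dagger\|_w<\infty$.*

The unweighted $\ell^1$ penalty corresponds to $s=1/2$. In general, $x^\dagger$ has an $n$-term approximation error $O(Rn^{-s})$: keep the indices with $w_i<n^a$ and apply Stechkin's inequality to the rest. The case $s=1$ can be handled by decreasing $a$ slightly.

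**Assumption 2.2.** *The matrix $A=(A_{ji})$ satisfies one of the following conditions.*

- **(S)** *Every row and column has at most $D$ nonzero entries, and $|A_{ji}|\le C_A$.*
- **(C)** *Rows and columns have the same index set $\Lambda$. Each nonzero entry has a position $m\in\mathbb N$ in its column and a position $m'\in\mathbb N$ in its row. Different entries of one column, or of one row, have different positions. For some $\nu>s+1/2$,*

$$
|A_{ji}|\max(1,w_j/w_i)\le C_A(mm')^{-\nu}. \tag{2}
$$

The constants in both assumptions, except $R$, are known to the algorithm. We work in exact real arithmetic, and each of the following counts as one operation:

- an arithmetic operation, a power, a comparison, or an elementary operation on indices;
- retrieving a weight;
- retrieving the entry at a given position of a row or column, with its indices and positions, or learning that this position is empty;
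- solving the scalar monotone equation in Definition 3.2.

The last operation is the analogue of the thresholding function of [2]. It is explicit for $p=1$ and $p=2$.

We first show that it suffices to treat (S). The long rows and columns are replaced by binary trees of auxiliary unknowns.

**Lemma 2.3.** *Let Assumption 2.1 and (C) hold, and let $\varepsilon>0$. There are a matrix $\tilde A$ satisfying (S) with $D=4$, weights $\tilde w$, and data $\tilde y$ with $M$ nonzero entries, for an extended unknown $\tilde x=(x,x',x'')$, such that:*

1. *For every $\tilde x$, we have $\|Ax-y^\delta\|\le(1+\varepsilon)\|\tilde A\tilde x-\tilde y\|$ and $\|x\|_w\le\|\tilde x\|_{\tilde w}$.*
2. *Every $x$ with $\|x\|_w<\infty$ has an extension with $\|\tilde A\tilde x-\tilde y\|=\|Ax-y^\delta\|$ and $\|\tilde x\|_{\tilde w}\le(1+\varepsilon)\|x\|_w$.*
3. *A constant multiple of $\tilde w$ satisfies Assumption 2.1 with the same $p$ and $a$. Entries and weights are accessible in $O(1)$ operations.*

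*Proof.* Choose $a'$ with $a<a'<\nu-1/p$. Put

$$
\rho_1=2^{-\nu},\qquad \rho_2=2^{a'-\nu},\qquad k(m)=\lfloor\log_2m\rfloor .
$$

On $\ell^2(\Lambda\times\mathbb N)$ define $(Sx')_{i,m}=x'_{i,\lfloor m/2\rfloor}$ for $m\ge2$, and $(Sx')_{i,1}=0$. Let $P$ place $x_i$ at $(i,1)$ and zeros elsewhere. For each nonzero $A_{ji}$ with positions $m,m'$, give a matrix $B$ the entry

$$
B_{(j,m'),(i,m)}=A_{ji}\,\rho_1^{-k(m)}\rho_2^{-k(m')} .
$$

Each row and column of $B$ has at most one nonzero entry. By (2), this entry has modulus at most $C_A2^{-a'k(m')}\min(1,w_i/w_j)$.

We have $\|S\|=\sqrt2$ and $\rho_1<\rho_2<2^{-1/2}$, so $I-\rho_1S$ and $I-\rho_2S^*$ are boundedly invertible. Since $((I-\rho S)^{-1}Px)_{i,m}=\rho^{k(m)}x_i$, comparing entries gives

$$
A=P^*(I-\rho_2S^*)^{-1}B(I-\rho_1S)^{-1}P. \tag{3}
$$

Define

$$
e_0=P^*x''-y^\delta,\qquad e_1=(I-\rho_1S)x'-Px,\qquad e_2=(I-\rho_2S^*)x''-Bx',
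$$

and let $\tilde A\tilde x-\tilde y=(e_0,Le_1,Le_2)$ with a constant $L$. This matrix has at most four nonzero entries per row and column. By (3),

$$
Ax-y^\delta=e_0-P^*(I-\rho_2S^*)^{-1}\big(e_2+B(I-\rho_1S)^{-1}e_1\big).
$$

The residual estimate in item 1 follows for sufficiently large $L$.

Next let $w'_{i,m}=w_i2^{a'k(m)}$ and $\tilde w=(w,\varepsilon'w',\varepsilon'w')$ with $0<\varepsilon'\le1$. Then $\|x\|_w\le\|\tilde x\|_{\tilde w}$. In the norm $\|\cdot\|_{w'}$ we have

$$
\|\rho_1S\|\le2^{a'+1/p-\nu}<1,\qquad \|\rho_2S^*\|\le2^{1-1/p-\nu}<1,\qquad \|B\|\le C_A .
$$

The extension determined by $e_1=e_2=0$ therefore satisfies $\|x'\|_{w'}+\|x''\|_{w'}\le C\|x\|_w$. This proves item 2 for small $\varepsilon'$.

Finally, if $a>0$, then

$$
\#\{w'\le W\}\le C_wW^{1/a}\sum_{k\ge0}2^{k(1-a'/a)},
$$

and the series converges. Hence $\tilde w/\varepsilon'$ satisfies Assumption 2.1. The claim about access follows from the construction. $\square$

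## 3. Discrepancy Estimates for an Event-Driven Iteration

In this section we assume (S). After dividing $A$, $y^\delta$ and $\delta$ by $DC_A$, we may suppose $\|A\|\le1$. We write $y=y^\delta$ and $\phi_i(z)=(w_i|z|)^p$. Let $J_i$ be the set of rows in which column $i$ is nonzero, and let $A_i\in\mathbb R^{J_i}$ be this column.

The iteration depends on $\alpha>0$ and a time horizon $T\ge1$. Put $\beta=\alpha/\delta$, $\bar s=\min(s,1)$ and

$$
N_T=T^{1/\bar s},\qquad \kappa=N_T/T,\qquad \chi=\tfrac32-\tfrac1p,\qquad W=N_T^{\bar s+1/2-1/p}.
$$

To column $i$ we assign the numbers

$$
v_i=\min(w_i,W),\qquad f_i=(\kappa v_i)^{-1/\chi},\qquad q_i=\kappa f_i^{3/2},\qquad b_i=v_iN_T^{1/p-1}.
$$

We call $i$ *coarse* if $w_i<W$, and *fine* otherwise.

**Lemma 3.1.** *For all $i$ we have $f_i\ge1/N_T$ and $(v_iq_i)^p=f_i$. For fine $i$ we have $f_i=1/N_T$ and $b_i=T/\sqrt{N_T}$. There are at most $C_wN_T$ coarse indices, and*

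$$
\sum_{i\ \mathrm{coarse}}f_i\le C_f,
$$

*where $C_f$ depends only on $p,a,C_w$.*

*Proof.* The first two statements follow from $\kappa W=N_T^\chi$, $\kappa v_i=f_i^{-\chi}$ and $T=N_T^{\bar s}$.

If $a=0$, then $W=1$ and there are no coarse indices. Otherwise $W\le N_T^a$ gives their number, and the $k$th smallest weight is at least $(k/C_w)^a$. Thus

$$
\sum_{i\ \mathrm{coarse}}f_i\le\kappa^{-1/\chi}\sum_{k\le C_wN_T}(k/C_w)^{-a/\chi}.
$$

Note that $\chi-a=1-s$. If $s<1$, the last sum is $O(N_T^{(1-s)/\chi})=O(\kappa^{1/\chi})$. If $s>1$, the series converges and $\kappa=1$. $\square$

**Definition 3.2** (Event-Driven Iteration). For $t\in[0,T]$, each column carries piecewise constant quantities $x_i(t)\in\mathbb R$, $\lambda_i(t)\ge0$ and $c_i(t)\in\mathbb R^{J_i}$. They determine the dual variable $u(t)$ row by row through

$$
\delta u_j+\sum_{i:\,j\in J_i}\lambda_i(u_j-c_{i,j})=(Ax-y)_j. \tag{4}
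$$

Write $g(t)=A^*u(t)$.

Initially all columns are *asleep*, meaning that $x_i$, $\lambda_i$ and $c_i$ vanish. Column $i$ *wakes* when $\int_0^t|g_i|$ reaches $b_i$. From then on it performs consecutive *steps*, beginning in the state $(\theta,c)=(0,0)$.

A step which starts at time $t_0$ in the state $(\theta,c)\in(-1,1)\times\mathbb R^{J_i}$ has three parts. We omit the index of $f_i$ and $q_i$.

- **Prediction.** Put $r=1-|\theta|$, $\lambda_0=9\kappa f/r$ and $\hat g=\langle A_i,c\rangle$. Find $\hat\theta$ with $|\hat\theta-\theta|\le r/4$, a number $\lambda\ge\lambda_0$ and a subgradient $\xi$ such that

$$
z=\frac{q\hat\theta}{1-|\hat\theta|},\qquad \xi\in\beta\,\partial\phi_i(z),\qquad \lambda(\theta-\hat\theta)=\frac qf(\hat g+\xi), \tag{5}
$$

  with $\lambda=\lambda_0$ unless $|\hat\theta-\theta|=r/4$.

- **Waiting.** Keep $(x_i,\lambda_i,c_i)=(z,\lambda,c)$ until $\mu=1$ or $|e|=r/4$, where

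$$
\mu=\lambda(t-t_0),\qquad e=\frac qf\int_{t_0}^t(g_i-\hat g).
$$

- **Correction.** Pass to the state

$$
\theta^+=\theta+\mu(\hat\theta-\theta)-e,\qquad c^+=(1-\mu)c+\lambda\int_{t_0}^tu|_{J_i}.
$$

An *event* is a waking or the completion of a step. The output is $\bar x=T^{-1}\int_0^Tx(t)\,dt$.

The prediction is always possible. Indeed, the map

$$
\vartheta\mapsto\lambda_0(\vartheta-\theta)+\frac qf\Big(\hat g+\beta\,\partial\phi_i\Big(\frac{q\vartheta}{1-|\vartheta|}\Big)\Big)
$$

is strictly increasing. It is continuous, except for a filled jump at $0$ when $p=1$. If it has a zero in $[\theta-r/4,\theta+r/4]$, take that zero and $\lambda=\lambda_0$. Otherwise take the right endpoint if the map is negative on the interval, and the left endpoint if it is positive. Equation (5) then defines $\lambda>\lambda_0$.

Moreover $|\theta^+-\theta|\le r/2$, so $\theta^+\in(-1,1)$. A step cannot end at the instant at which it starts. Simultaneous events depend only on the past, so their order is irrelevant.

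For the analysis we use the conjugate functions

$$
\Psi(z)=|z|-\log(1+|z|),\qquad \Psi^*(\theta)=-|\theta|-\log(1-|\theta|),
$$

and the Fenchel–Young gap

$$
F_z(\theta)=f\big[\Psi^*(\theta)-\theta z/q+\Psi(z/q)\big]\ge0 .
$$

Since $\Psi(z)\le\min(|z|,z^2)\le|z|^p$, Lemma 3.1 gives

$$
F_z(0)\le f|z/q|^p\le\phi_i(z). \tag{6}
$$

**Lemma 3.3.** *Consider a step of column $i$, possibly cut off before its end. Put $\Delta=|\hat\theta-\theta|/r$ and $E=|e|/r$. For $z^*\in\mathbb R$ and $u^*\in\ell^2$ let*

$$
V(\theta,c)=F_{z^*}(\theta)+\tfrac12\|u^*|_{J_i}-c\|^2 .
$$

*Then, integrating over the step,*

$$
\begin{aligned}
&\int\Big[\beta\phi_i(z)-\beta\phi_i(z^*)+g_i(z-z^*)+\lambda\langle u|_{J_i}-c,(u^*-u)|_{J_i}\rangle\Big]dt\\
&\qquad+f\Big(\frac{\mu\Delta^2}9+2E^2\Big)\le V(\theta,c)-V(\theta^+,c^+).
\end{aligned}\tag{7}
$$

*Proof.* We may assume $\mu>0$, and we suppress restrictions to $J_i$. Let $Q=\lambda\int\|u-c\|^2dt$. As $\mu\le1$, Jensen's inequality gives

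$$
\|u^*-c^+\|^2\le(1-\mu)\|u^*-c\|^2+\lambda\int\|u^*-u\|^2dt.
$$

Together with $2\langle u-c,u^*-u\rangle=\|u^*-c\|^2-\|u-c\|^2-\|u^*-u\|^2$, this yields

$$
\lambda\int\langle u-c,u^*-u\rangle\,dt\le\tfrac12\|u^*-c\|^2-\tfrac12\|u^*-c^+\|^2-\tfrac12Q. \tag{8}
$$

By (5), $\theta-\theta^+=(q/f)\int(g_i+\xi)\,dt$. The subgradient inequality therefore bounds the integral of the first three terms in (7) by

$$
\frac fq(\theta-\theta^+)(z-z^*)=F_{z^*}(\theta)-F_{z^*}(\theta^+)+F_z(\theta^+)-F_z(\theta). \tag{9}
$$

We estimate the last difference. Both $F_z$ and $F_z'$ vanish at $\hat\theta$. On $[\theta-r/2,\theta+r/2]$, the second derivative $F_z''(\vartheta)=f(1-|\vartheta|)^{-2}$ lies between $4f/(9r^2)$ and $4f/r^2$. With $\theta_\mu=\theta+\mu(\hat\theta-\theta)$, it follows that

$$
F_z(\theta_\mu)-F_z(\theta)\le-\mu F_z(\theta)\le-\tfrac29f\mu\Delta^2,\qquad |F_z'(\theta_\mu)|\le4f\Delta/r .
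$$

Since $\theta^+=\theta_\mu-e$, Taylor's formula and Young's inequality give

$$
F_z(\theta^+)-F_z(\theta)\le f\Big(-\tfrac29\mu\Delta^2+4\Delta E+2E^2\Big)\le f\Big(-\frac{\mu\Delta^2}9+\frac{38E^2}\mu\Big). \tag{10}
$$

Finally, $\|A_i\|\le1$ implies $|g_i-\hat g|\le\|u-c\|$. Using the Cauchy–Schwarz inequality, $q^2/f^2=\kappa^2f$ and $\lambda r\ge9\kappa f$, we obtain

$$
E^2\le\frac{q^2}{f^2r^2}\,\frac{\mu Q}{\lambda^2}\le\frac{\mu Q}{81f}.
$$

Thus $Q/2\ge40fE^2/\mu$. Adding (8)–(10) and using $\mu\le1$ proves (7). $\square$

The last term on the left of (7) will pay for every step that is shorter than its nominal length $1/\lambda_0$. The penalty will pay for the others.

**Proposition 3.4.** *Let $\gamma>1$ and $0<c_1\le c_2$. For every sufficiently large $K$, depending only on $\gamma,D,C_w$, there is a constant $C_*=C_*(K,c_1,c_2,p,a,C_w)$ with the following property. If*

$$
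\phi(x^\dagger)\le1,\qquad T=K/\delta\ge1,\qquad c_1\delta^2\le\alpha\le c_2\delta^2,
$$

*then the iteration reaches time $T$ after at most $C_*N_T$ events, and*

$$
2\alpha\phi(\bar x)+\gamma^{-1}\|A\bar x-y\|^2\le2\alpha\phi(x^\dagger)+\gamma\delta^2. \tag{11}
$$

*Proof.* Consider a time $t\le T$ reached after finitely many events, and cut off all running steps at $t$. Define

$$
U=\frac1T\int_0^t\|u\|^2,\qquad \Phi=\frac1T\int_0^t\phi(x),\qquad Z=\sum_{\text{steps}}f_i\Big(\frac{\mu\Delta^2}9+2E^2\Big).
$$

*Sleeping columns.* Let $h_i$ be the integral of $|g_i|$ over the part of $[0,t]$ during which column $i$ is asleep. Then $h_i\le b_i$. Since $\|A\|\le1$, also $\sum_ih_i^2\le T^2U$. By Lemma 3.1,

$$
\sum_{i\ \mathrm{fine}}(h_i/b_i)^2\le N_TU. \tag{12}
$$

In particular, at most $N_TU$ fine columns are awake.

Let $p'\ge2$ be the conjugate exponent of $p$. We have $h_i/w_i\le(h_i/b_i)N_T^{-1/p'}$. For $p>1$, the number of coarse indices and (12) give $\sum_i(h_i/w_i)^{p'}\le C_w+U$. For $p=1$ we have $h_i/w_i\le1$. In both cases, Hölder's inequality yields

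$$
\sum_ih_i|x_i^\dagger|\le1+C_w+U. \tag{13}
$$

*The energy inequality.* Sum (7), with $z^*=x_i^\dagger$, over all steps. The right-hand sides telescope along each column. By (6) and (S), their total is at most $1+D\|u^*\|^2/2$.

While column $i$ is asleep, the expression $\beta\phi_i(x_i)-\beta\phi_i(x_i^\dagger)+g_i(x_i-x_i^\dagger)$ is at most $|g_i||x_i^\dagger|$. These periods are therefore covered by (13).

By (4), at every time,

$$
\begin{aligned}
\sum_i\lambda_i\langle u|_{J_i}-c_i,(u^*-u)|_{J_i}\rangle&=\langle Ax-y-\delta u,u^*-u\rangle\\
&\ge\langle Ax-y,u^*-u\rangle+\tfrac\delta2\big(\|u\|^2-\|u^*\|^2\big).
\end{aligned}
$$

Furthermore,

$$
\langle g,x-x^\dagger\rangle-\langle Ax-y,u\rangle=\langle u,y-Ax^\dagger\rangle\ge-\delta\|u\|.
$$

Altogether, for every $u^*\in\ell^2$,

$$
\begin{aligned}
&\int_0^t\Big[\beta\phi(x)-\beta\phi(x^\dagger)+\langle Ax-y,u^*\rangle-\tfrac\delta2\|u^*\|^2+\tfrac\delta2\|u\|^2-\delta\|u\|\Big]+Z\\
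&\qquad\le2+C_w+U+\tfrac D2\|u^*\|^2 .
\end{aligned}\tag{14}
$$

*The number of events.* Take $u^*=0$ in (14). Using $\|u\|\le\|u\|^2/4+1$ and $\beta T=K\alpha/\delta^2$, we find

$$
c_1K\Phi+(K/4-1)U+Z\le2+C_w+K+c_2K .
$$

For $K\ge8$, this bounds $\Phi$, $U$ and $Z$ by constants independent of $t$ and $\delta$. There are three kinds of events.

First, the number of wakings is at most $(C_w+U)N_T$.

Second, call a completed step *regular* if $\mu=1$ and $\lambda=\lambda_0$. Any other completed step has either $E=1/4$, or $\mu=1$ and $\Delta=1/4$. It contributes at least $f_i/144\ge1/(144N_T)$ to $Z$. Hence there are at most $144N_TZ$ such steps.

Third, in a regular step we have $1-|\hat\theta|\le5r/4$ and $(1-|\hat\theta|)^{-1}=1+|z|/q_i$. By $|z|/q_i\le1+|z/q_i|^p$ and (6),

$$
\lambda_0\le12\kappa f_i(1+|z|/q_i)\le12\kappa\big(2f_i+\phi_i(z)\big).
$$

The integral of $\lambda_0$ over a regular step equals $1$. By Lemma 3.1 and (12), the $f_i$ of the awake columns sum to at most $C_f+U$. Since $\kappa T=N_T$, there are at most $12N_T(2C_f+2U+\Phi)$ regular steps.

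Thus the number of events is at most $C_*N_T$ at every finite stage of the iteration. In particular, events cannot accumulate, and time $T$ is reached.

*The discrepancy estimate.* Divide (14) at $t=T$ by $T$, drop $Z$, and apply Jensen's inequality to $\phi$. The terms involving $u$ are bounded using

$$
\delta\|u\|-\delta\Big(\frac12-\frac1K\Big)\|u\|^2\le\frac{\delta}{2(1-2/K)} .
$$

Maximizing over $u^*$ and multiplying by $2\delta$ gives

$$
2\alpha\phi(\bar x)+\frac{\|A\bar x-y\|^2}{1+D/K}\le2\alpha\phi(x^\dagger)+\delta^2\Big(\frac1{1-2/K}+\frac{2(2+C_w)}K\Big).
$$

This implies (11) for large $K$. $\square$

Although the iteration is formulated in continuous time, it can be carried out exactly.

**Lemma 3.5.** *After a preparation of the data with $O(M\log(2+M))$ operations, any run with at most $n\ge1$ events costs $O(M+n\log(2+M+n))$ operations. This includes the evaluation of $\bar x$, $\phi(\bar x)$ and $\|A\bar x-y\|$. The vector $\bar x$ has at most $n$ nonzero entries.*

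*Proof.* By (4), $u_j=0$ unless $y_j\ne0$ or row $j$ meets an awake column. We keep records only for these rows and for the columns which meet them. For all other columns, $g_i$ has vanished so far.

Between events, $u$ is constant. For each record it therefore suffices to store its current value, its time of last change, and the required integrals up to that time. These are the integrals of $u_j$, $x_i$, $|g_i|$ and $g_i-\hat g$. The next event time of a column is found from linear equations and is kept in a heap.

An event changes at most $D$ components of $u$ and at most $D^2$ components of $g$. It thus requires $O(D^2)$ scalar operations and $O(D^2)$ operations on the heap and on balanced search trees containing the records.

The $O(M)$ initial records are created and sorted once. For each run they can be reset and arranged in a heap in $O(M)$ operations. The final evaluations require one pass through the records. Only awake columns contribute to $\bar x$. $\square$

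## 4. A Regularizing Discrepancy Principle

We still assume (S) and $\|A\|\le1$. Fix $\tau>1$ and $\sigma>0$, and put $\gamma=\tau^{2/3}$. Let $\bar n\ge0$ be the least integer with $\gamma^{-\bar n}\le\sigma(\gamma-1)/4$. Choose $K\ge1/(\tau-1)$ and $C_*$ from Proposition 3.4 for

$$
c_1=2\gamma^{1-\bar n}/\sigma,\qquad c_2=2\gamma/\sigma .
$$

**Definition 4.1** (Discrepancy Principle). If $\|y^\delta\|\le\tau\delta$, return $0$. Otherwise perform the following stage for $l=0,1,2,\dots$

- Put $R_l=2^l(\tau-1)\delta$, $T_l=KR_l/\delta$ and

$$
\alpha_n=\frac{2\gamma^{1-n}\delta^2}{\sigma R_l^p},\qquad 0\le n\le\bar n .
$$

- For $n=0,\dots,\bar n$, run Definition 3.2 with data $y^\delta/R_l$, noise level $\delta/R_l$, parameter $\alpha_nR_l^{p-2}$ and horizon $T_l$. Let $x_n$ be $R_l$ times its output, and let $d_n=\|Ax_n-y^\delta\|$. Leave this loop at the first $n$ with $d_n\le\tau\delta$.

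- If a run exceeds $C_*N_{T_l}$ events, interrupt it and go to the next stage. Also go to the next stage if no such $n$ is found.

- If $n=0$, put $x=x_0$. Otherwise put $x=(1-t)x_n+tx_{n-1}$, where $t\in[0,1)$ solves

$$
(1-t)d_n+td_{n-1}=\tau\delta .
$$

- If $\phi(x)\le(1+\sigma/4)R_l^p$, return $x$. Otherwise go to the next stage.

By the triangle inequality, every returned vector has discrepancy at most $\tau\delta$.

**Lemma 4.2.** *A stage with $R_l\ge R$ returns a vector satisfying*

$$
\phi(x)\le\phi(x^\dagger)+\frac\sigma4R_l^p .
$$

*Proof.* Proposition 3.4 applies to $x^\dagger/R_l$, so no run is interrupted. After scaling back, (11) reads

$$
\phi(x_n)-\phi(x^\dagger)\le\frac{\gamma^2\delta^2-d_n^2}{2\gamma\alpha_n}. \tag{15}
$$

Since $\phi(x_n)\ge0$, this implies $d_n^2\le\gamma^2\delta^2+2\gamma\alpha_nR_l^p$. For $n=\bar n$, the right-hand side is at most $\gamma^3\delta^2=\tau^2\delta^2$. Hence a suitable $n$ is found.

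If $n=0$, then (15) and the value of $\alpha_0$ give the claimed estimate. If $n\ge1$, we use $\alpha_{n-1}=\gamma\alpha_n$, the convexity of $\phi$, and (15) for both indices:

$$
\begin{aligned}
2\gamma\alpha_{n-1}\big(\phi(x)-\phi(x^\dagger)\big)
&\le(1-t)\gamma(\gamma^2\delta^2-d_n^2)+t(\gamma^2\delta^2-d_{n-1}^2)\\
&\le\gamma^3\delta^2-\big((1-t)d_n^2+td_{n-1}^2\big)\\
&\le\gamma^3\delta^2-\tau^2\delta^2=0 .
\end{aligned}
$$

In either case $\phi(x)\le(1+\sigma/4)R_l^p$, so the final test is passed. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and fix $\tau>1$ and $\sigma>0$. Put*

$$
N=\max(1,R/\delta)^{1/\min(s,1)} .
$$

*There is a deterministic algorithm which, without knowing $R$, computes a vector $x^\delta$ with*

$$
\|Ax^\delta-y^\delta\|\le\tau\delta,\qquad \phi(x^\delta)\le(1+\sigma)\phi(x^\dagger).
$$

*This vector has at most $CN$ nonzero entries. In the cost model of Section 2, the algorithm uses at most*

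$$
C(M+N)\log(2+M+N)
$$

*operations. The constant $C$ depends only on $\tau,\sigma,p,a,C_w,C_A$, and on $D$ or $\nu$.*

*Proof.* First suppose (S), normalize $\|A\|\le1$, and apply Definition 4.1. The case $\|y^\delta\|\le\tau\delta$ is immediate. Otherwise

$$
R\ge\|x^\dagger\|\ge\|y^\delta\|-\delta>R_0 .
$$

Let $l_*$ be the first index with $R_{l_*}\ge R$. Then $R_{l_*}<2R$, and by Lemma 4.2 the algorithm stops no later than stage $l_*$.

If it stops earlier, the final test gives $\phi(x^\delta)\le(1+\sigma/4)R^p$. If it stops at stage $l_*$, Lemma 4.2 gives

$$
\phi(x^\delta)\le R^p+\frac\sigma4(2R)^p\le(1+\sigma)R^p .
$$

Each stage has at most $\bar n+1$ runs, with $O(N_{T_l})$ events each. The numbers $N_{T_l}$ grow geometrically, so their sum up to $l_*$ is $O(N)$. Moreover $l_*=O(\log(2+N))$. Lemma 3.5 now gives the bounds on the work and on the support.

Under (C), apply this result to the system of Lemma 2.3, with parameters $\tau'>1$ and $\sigma'>0$. Choose them and $\varepsilon$ so that

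$$
(1+\varepsilon)\tau'\le\tau,\qquad (1+\sigma')(1+\varepsilon)^p\le1+\sigma .
$$

Return the first component of the extended solution. Items 1 and 2 of the lemma give both inequalities. By item 3, the work changes only by a constant factor. $\square$

## 5. Convergence Rates and Optimality

Let $|\cdot|_*$ be any seminorm in which the error is to be measured, and define the modulus of continuity

$$
\omega(\delta,R)=\sup\{|z|_*:\ \|Az\|\le\delta,\ \|z\|_w\le R\}.
$$

Every reconstruction method has worst-case error at least $\omega(\delta,R)$ on the ball $\|x^\dagger\|_w\le R$. This is because the data $y^\delta=0$ are compatible with both $z$ and $-z$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.3,*

$$
|x^\delta-x^\dagger|_*\le\max(\tau+1,\,2+\sigma)\,\omega(\delta,R).
$$

*Suppose in addition that $x^\dagger$ is a fixed $\phi$-minimizing solution of $Ax=y^\dagger$. Apply the algorithm with $\delta_k\to0$, $\sigma_k\to0$ and fixed $\tau$. Then every subsequence of the results has a further subsequence converging weakly to a $\phi$-minimizing solution.*

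*Proof.* The difference $z=x^\delta-x^\dagger$ satisfies $\|Az\|\le(\tau+1)\delta$ and $\|z\|_w\le(2+\sigma)R$. The first claim follows from $\omega(c\delta,cR)=c\,\omega(\delta,R)$.

In the second situation, the results are bounded in $\ell^2$ and their images converge to $y^\dagger$. By weak lower semicontinuity, every weak cluster point has penalty at most $\phi(x^\dagger)$. $\square$

For $s<1$, the exponent in Theorem 4.3 cannot be improved.

**Proposition 5.2.** *Let $A=I$ on $\ell^2(\mathbb N)$ and $w_i=i^a$. Suppose that*

$$
n=\big\lfloor(R/(\sqrt2\,\tau\delta))^{1/s}\big\rfloor\ge1 .
$$

*There is a vector $x^\dagger$ with $\|x^\dagger\|_w\le R$ and $n$ nonzero entries such that, for $y^\delta=x^\dagger$, every $x$ with $\|Ax-y^\delta\|\le\tau\delta$ has at least $n/2$ nonzero entries.*

*Proof.* Let $x_i^\dagger=Rn^{-a-1/p}$ for $i\le n$, and $x_i^\dagger=0$ otherwise. If $x$ has fewer than $n/2$ nonzero entries, then

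$$
\|x-x^\dagger\|>Rn^{-s}/\sqrt2\ge\tau\delta. \qquad\square
$$

Thus, in the worst case and up to a logarithm, meeting the discrepancy principle for an arbitrary operator in our class costs no more than it does for the identity.

**Remark 5.3** (Size of the Data). The exact data $Ax^\dagger$ also have $n$-term approximation error $O(Rn^{-s})$. Under (S) this follows from sparsity. Under (C) it follows from (3) and the weighted bounds in Lemma 2.3. Keeping the $O((R/\delta)^{1/s})$ largest coefficients of $y^\delta$ therefore gives data of noise level at most $3\delta$. If these coefficients are available, one may take $M=O(N)$.

**Remark 5.4** (The Threshold $s=1$). Suppose that Theorem 4.3 held with the exponent $1/s$ for some $s>1$. Consider a sparse $n\times n$ system with $\|A\|\le1$, $\|A^{-1}\|\le k$ and $\|y\|=1$. Take $w_i=n^a$ and $\delta=1/(2\tau)$. Then $R\le n^sk$, so the residual could be halved in $O(nk^{1/s}\log(2+nk))$ operations.

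This would improve, by a power of the condition number, the $O(nk)$ bound of conjugate gradients on the normal equations for all sparse systems. The remark explains the threshold, but it is not a lower bound.

## 6. Operators in Wavelet Coordinates

Take an orthonormal wavelet basis on the $d$-dimensional torus. Let $|i|$ denote the level of the index $i$, and $o_i$ its location. Use the weights $w_i=2^{\zeta|i|}$ with $\zeta\ge0$. For sufficiently regular wavelets, $\|\cdot\|_w$ is equivalent to the norm of the Besov space $B^t_{p,p}$, where $t=\zeta+d(1/p-1/2)$. We assume $t>0$.

Suppose that, for some $\eta\ge0$ and $n_0$,

$$
|A_{ji}|\le C\,2^{-\eta|i|}\,2^{-n_0||i|-|j||}\big(1+2^{\min(|i|,|j|)}\operatorname{dist}(o_i,o_j)\big)^{-n_0}. \tag{16}
$$

This is the classical almost-diagonal estimate. For any prescribed $n_0$, it holds for pseudodifferential operators of order $-\eta$ with smooth symbols, provided that the wavelets have enough smoothness and vanishing moments [22]. The symbol may vanish.

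**Corollary 6.1.** *Let (16) hold with $n_0>\zeta+\eta+4(t+\eta)+2d$, and let $t+\eta\ne d$. Assume that the entries are accessible at unit cost in the ordering described in the proof. Then the conclusions of Theorem 4.3 hold with*

$$
s=\frac{t+\eta}{d}.
$$

*Proof.* Substitute $2^{-\eta|i|}x_i$ for $x_i$. This removes the factor $2^{-\eta|i|}$ from (16) and changes the weights to $2^{(\zeta+\eta)|i|}$. Hence $a=(\zeta+\eta)/d$, which gives the stated $s$.

For a pair $(i,j)$, let $k\ge0$ be the least integer with

$$
||i|-|j||\le k,\qquad 1+2^{\min(|i|,|j|)}\operatorname{dist}(o_i,o_j)\le2^k .
$$

Order each row and column by increasing $k$. A row or column contains $O(2^{2dk})$ pairs whose value is at most $k$. Thus $mm'=O(2^{4dk})$.

The left-hand side of (2) is $O(2^{-(n_0-\zeta-\eta)k})$. So (2) holds with $\nu=(n_0-\zeta-\eta)/(4d)$, and this exceeds $s+1/2$. $\square$

**Example 6.2.** Let $d=2$ and take the unweighted $\ell^1$ penalty, so that $t=1$. Consider a Fourier multiplier with a smooth symbol of order $-1/2$ which vanishes in a cone of frequencies. This is the usual model of limited-angle tomography with a smooth angular cut-off. The operator has an infinite-dimensional kernel, so no norm equivalence holds.

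With sufficiently regular wavelets and unit-cost entries, Corollary 6.1 applies with $s=3/4$. For fixed $R$ and $M=O(\delta^{-4/3})$, the inequalities (1) are achieved in

$$
O\big(\delta^{-4/3}\log(1/\delta)\big)
$$

operations. By comparison, the conditional gradient bound is of order $\delta^{-2}$ steps. Performing $1/\delta$ full iterations on vectors of length $N$ costs order $\delta^{-7/3}$ operations.

## 7. Conclusions

For weighted $\ell^p$ penalties with $0<s<1$ and sparse or sufficiently compressible matrices, an order optimal reconstruction can be computed at a cost proportional, up to a logarithm, to the size of the data plus the worst-case size of the answer. Ill-posedness affects the error through the modulus of continuity, but it does not enter this cost bound. In particular, near-optimal worst-case complexity on these source sets does not require the bounded invertibility used in adaptive wavelet methods.

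The result has several limits. The decay condition (2) is stronger than the compressibility needed for elliptic problems, and we do not claim it for the out-of-focus kernel in the Haar basis used in [1]. Quadrature and rounding errors are not included in the cost model. The constants depend on $\tau$ and $\sigma$ and have not been optimized, and no numerical experiments are reported. For $s>1$, the optimal exponent remains open.
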